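# Nonparametric Selection of Dynamic Sensor Covariates from First Failures in Heterogeneous Fleets: Minimax Rates for Diffusion Sensors and the Value of Post-Failure Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric selection of the covariates that drive failures suffers from the curse of dimensionality. This paper shows that the curse can disappear when the covariates follow a diffusion, even if only the first failure of each system is used.

We consider $n$ independent systems under independent censoring. Each carries $q$ sensors, which have a regular drift and standard Brownian noise and are unaffected by failures. Each system has its own bounded hazard, an arbitrary function of age and current readings whose first and second derivatives have total size at most $L$.

We estimate the root-mean-square sensitivity of the hazard to every sensor with uniform error of order $(L^8\log q/n)^{1/12}$ in two designs. In the first, the drift is known. In the second, the drift is an unknown smooth gradient field and the sensors are read for a vanishing time after the failure. This rate is minimax optimal for first-failure data when $q\ge112$ and $L^2\log q\le\sqrt n$. If the hazard and the drift have eight bounded derivatives, the gradient condition can be dropped at the cost of a polynomial factor in $q$.

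In contrast, if the drift is unknown and recording stops at the failure, the worst-case error is at least of order $(\log n)^{-11}$ once $q\ge2\log_2n+3$. Readings that do not enter the likelihood of the hazard thus turn a logarithmic rate into a polynomial one.

**Key words:** *Dynamic Covariates, Covariate Selection, System Heterogeneity, Curse of Dimensionality, Minimax Rate, Case-Crossover Design.*

## 1 Introduction

Field reliability data now come with many sensor channels, and an engineer needs to know which of them matter. The usual answer rests on a parametric link between the sensors and the failure intensity. We ask when the question can be answered without such a link, and begin with the application that raises it.

### 1.1 Motivating Example and Challenges

Liu and Pan (2019) analyzed 8232 oil and gas wells with eight static attributes and seven sensors. Their RF-R algorithm uses random trees to group the wells by static attributes. Within each group it fits a Nonhomogeneous Poisson Process (NHPP) whose intensity is log-linear in the sensors, and a Lasso penalty removes redundant sensors. The selected sensors differed from one region to another.

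This selection depends on a grouping, a link function and a repair model. Dispensing with them raises three challenges.

- (*Heterogeneity*) Recorded attributes need not identify the subpopulations. In the extreme, every system responds to its sensors in its own way, and opposite effects cancel across the fleet.
- (*Interactions*) A sensor may act only jointly with many others. Local smoothing then fails, because no two systems visit the same part of the covariate space.
- (*Repair*) The NHPP assumes that a repair leaves the intensity unchanged. Using only the first failure avoids any model for later failures, but leaves at most one event per system.

We must therefore detect a slope in the hazard without comparing two systems at nearby readings, and without comparing two failures of one system.

### 1.2 Overview and Literature Review

The missing comparison is contained in the sensor path. Conditioning on survival bends a diffusion path, by adding the gradient of the hazard to its mean acceleration. The second difference of a sensor shortly before a failure is thus one noisy measurement of the slope. The timing of the failure is another. Their product estimates the squared slope, which cannot cancel across systems.

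The table gives the resulting errors for estimating the importance of all sensors. The regularity conditions (A1)–(A4) are stated in Sections 2.1 and 3.

| Sensor drift | Readings after the failure | Error | Result |
|---|---|---|---|
| Known; (A1), (A2) | Not needed | $(L^8\log q/n)^{1/12}$ | Proposition 1 |
| Unknown gradient; (A1)–(A3) | For a vanishing time | $(L^8\log q/n)^{1/12}$ | Proposition 4 |
| Unknown; (A4) | For a vanishing time | At most $\mathrm{poly}(q)\,n^{-1/12}$ | Proposition 5 |
| Unknown gradient; (A1)–(A4) | None | At least $(\log n)^{-11}$ if $q\ge2\log_2n+3$ | Proposition 3 |

Proposition 2 shows that the first two rates are optimal for first-failure data when $q\ge112$ and $L^2\log q\le\sqrt n$.

In the literature, high-dimensional guarantees for time-dependent covariates typically assume a structure such as the Cox model (Huang et al., 2013). Lee, Chen and Ishwaran (2021) proved consistency of boosted nonparametric hazards. Christgau, Petersen and Hansen (2023) test nonparametrically whether a process affects an intensity, provided that nuisance functions are estimated fast enough, for example at rate $o(n^{-1/4})$.

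For static covariates, Comminges and Dalalyan (2012) showed that consistent nonparametric selection allows only $O(\log n)$ relevant variables. Their rate for testing a first partial derivative in dimension $q$, with Sobolev smoothness $\sigma>\max(1,q/4)$, is $n^{-2(\sigma-1)/(4\sigma+q)}$ (Comminges and Dalalyan, 2013).

Moving covariates are known to help in learning Boolean functions (Bshouty et al., 2005; Cornacchia, Mikulincer and Mossel, 2026). Those methods compare labels at neighboring points of a random walk. We know of no earlier dimension-free rate for nonparametric selection from one terminal event per path.

Several ingredients are borrowed.

- The effect of survival on a covariate diffusion goes back to Woodbury and Manton (1977).
- Acceleration laws for weighted diffusions appear in Zambrini (1986) and Krener (1988). Lemma 1 is a form of the duality formula of Roelly and Thieullen (2005), proved by the perturbation method of Bismut (1981).
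- Comparing exposures around an event is the case-crossover idea (Maclure, 1991; Navidi, 1998).
- Robins and Ritov (1997) showed in another setting that an ancillary part of a model can be indispensable in high dimensions.

Section 2 treats known sensor dynamics, and Section 3 treats unknown dynamics. Section 4 gives an example and returns to the wells. Section 5 concludes, and the Appendix contains the proofs.

## 2 The FF-S Algorithm

### 2.1 Overview

The $n$ systems are independent and identically distributed. Each has a *type* $(f,b,\mu,c)$, consisting of a hazard function, a sensor drift, an initial law and a recorded censoring time $c\in(0,1]$. The distribution of types is arbitrary, so static attributes and unobserved frailties may act on all four components.

Given the type, the sensor vector $Z(t)\in\mathbb R^q$ and the first failure time $T$ satisfy

$$
dZ(t)=b(Z(t))\,dt+dW(t),\qquad Z(0)\sim\mu,
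$$

$$
\mathbb P(T>t\mid Z)=S(t):=\exp\Big\{-\int_0^tf(s,Z(s))\,ds\Big\},
$$

where $W$ is a standard Brownian motion independent of $Z(0)$. The conditioning is on the whole path, so the failure does not alter the sensors. Nothing is assumed about later failures.

Following derivative-based sensitivity analysis (Sobol' and Kucherenko, 2009), define the *importance* $I_j\ge0$ of sensor $j$ by

$$
I_j^2=\mathbb E\int_0^{T\wedge c}\{\partial_jf(t,Z(t))\}^2\,dt. \tag{1}
$$

The expectation includes the type. A sensor on which no hazard depends has $I_j=0$.

For a twice continuously differentiable function $\phi(t,z)$, let

$$
[\phi]=\sum_{k=0}^q\sup|\partial_k\phi|+\sum_{k,l=0}^q\sup|\partial_k\partial_l\phi|,
$$

where index $0$ denotes age. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm given the type. Fix $B\ge2$ and $L\ge1$. The following conditions are imposed on almost every type.

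- **(A1)** $0\le f\le B$ and $[f]\le L$.
- **(A2)** The drift $b$ is twice continuously differentiable. For all $j$ and $t\le1$, $\sup|\partial_jb|\le B$ and $\|b_j(Z(t))\|_8\le B$.

For example, a function of age and $s$ sensors with first and second partial derivatives bounded by one has $[f]\le(s+1)(s+2)$. Interactions of every order are allowed, and the $s$ sensors may differ between systems.

The algorithm, called FF-S (**F**irst-**F**ailure **S**creening), aggregates a statistic $D_j$ that is defined in Section 2.2.

> **Algorithm 1: The FF-S algorithm**
>
> **Data:** the censoring times, the observed first failures and the sensor records.
>
> **Step 1.** Independently of the data, divide the systems into $G$ groups of size at least $\lfloor n/G\rfloor$.
>
> **Step 2 (Map).** Within each group, average $D_j$ over the systems, for $j=1,\dots,q$.
>
> **Step 3 (Reduce).** Let $\widehat I_j$ be the square root of the positive part of the median of the $G$ averages.
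>
> **Step 4.** Retain the sensors whose $\widehat I_j$ exceeds a threshold.

Steps 2 and 3 form a median of means (see Lugosi and Mendelson, 2019). Each group reports $q$ numbers once, so the raw records can stay where they are stored.

### 2.2 Technical Details

Divide time into bins $(mh,(m+1)h]$, $m=0,1,\dots$, and let $K$ be the index of the bin containing $T$. Put

$$
\Delta_m^j=Z_j((m+1)h)-Z_j(mh),\qquad \delta_m^j=W_j((m+1)h)-W_j(mh).
$$

When $b$ is known, $W$ can be computed from the sensor path.

#### 2.2.1 The Acceleration of Survivors

Let $\kappa_m(s)=(h-|s-mh|)_+$, a tent function of area $h^2$. Define

$$
\xi_m^j=\delta_m^j-\delta_{m-1}^j+\int\kappa_m(s)\,\partial_jb(Z(s))\cdot dW(s). \tag{2}
$$

For zero drift, this is the second difference of sensor $j$.

**Lemma 1.** *Assume (A1) and (A2), and fix the type. Let $m\ge1$ and $t=(m+1)h\le1$. For every square-integrable Borel function $R$ of $\{Z(s):t\le s\le1\}$,*

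$$
\mathbb E\{S(t)R\,\xi_m^j\}=\mathbb E\Big\{S(t)R\int\kappa_m(s)\,\partial_jf(s,Z(s))\,ds\Big\}.
$$

Among survivors, $h^{-2}\xi_m^j$ therefore measures the slope of the hazard. It continues to do so after multiplication by any function of the later path.

#### 2.2.2 The Slope at the Failure

An increment of sensor $j$ changes the chance of failure in the next bin in proportion to $\partial_jf$. The second measurement of the slope is thus $h^{-2}\delta_m^j\mathbf 1\{K=m+1\}$. We multiply the two measurements and sum over time:

$$
D_j=h^{-3}\sum_{m\in\mathcal M}\xi_{m-2}^j\,\delta_m^j\,\mathbf 1\{K=m+1\},\qquad
\mathcal M=\{m\in\mathbb Z:3\le m\le c/h-4\}. \tag{3}
$$

At most one term is nonzero, and it uses only readings taken before the failure.

### 2.3 Theoretical Results

For $0<\alpha<1/2$, set

$$
G=\lceil8\log(q/\alpha)\rceil,\qquad h=\Big(\frac{G}{nL^4}\Big)^{1/6},\qquad
\rho=L\sqrt h=\Big(\frac{L^8G}{n}\Big)^{1/12}. \tag{4}
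$$

All upper bounds assume $G\le n$.

**Proposition 1 (uniform error bound).** *Assume (A1) and (A2), and let the drift of each system be known. There is a constant $C_B$, depending only on $B$, such that Algorithm 1 with (3) and (4) satisfies*

$$
\mathbb P\Big\{\max_{j\le q}|\widehat I_j-I_j|\le C_B\,\rho\Big\}\ge1-\alpha. \tag{5}
$$

*On this event, the threshold $C_B\rho$ discards every sensor with $I_j=0$ and retains every sensor with $I_j>2C_B\rho$.*

The dependence on $n$, $q$ and $L$ cannot be improved, even for a homogeneous fleet.

**Proposition 2 (optimality).** *Let $q\ge112$ and $L^2\log q\le\sqrt n$. Suppose that $b=0$, $\mu=N(0,\mathrm{Id})$ and $c=1$, and that $T\wedge1$ and the whole sensor path on $[0,1]$ are observed. For every estimator $\widetilde I$ there is a hazard satisfying (A1), common to all systems and depending on 28 sensors, for which*

$$
\mathbb P\Big\{\max_{j\le q}|\widetilde I_j-I_j|\ge C^{-1}\Big(\frac{L^8\log q}{n}\Big)^{1/12}\Big\}\ge\frac13 .
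$$

*Here $C$ is an absolute constant.*

In this range, arbitrary heterogeneity has no cost in the minimax rate.

## 3 Extended FF-S to Accommodate Unknown Sensor Dynamics

An observed failure contributes $f(T,Z(T))S(T)$ to the likelihood of the hazard. This factor involves neither the drift nor the readings after $T$, which suggests that both are dispensable. In fact they cannot both be given up.

We use two further conditions. Let $\mathcal L=\frac12\nabla^2+b\cdot\nabla$, where $\nabla^2$ is the Laplacian in $z$.

- **(A3)** The drift is a gradient field, so that $\partial_jb_k=\partial_kb_j$. Moreover, $u_j:=\mathcal Lb_j$ satisfies $[u_j]\le B$ for all $j$.
- **(A4)** All partial derivatives of orders $0,\dots,8$ of $f\ge0$ and of each $b_j$ are continuous and bounded by $B$.

For example, (A2) and (A3) hold with $B$ independent of $q$ when $b(z)=-Az$, the matrix $A$ is symmetric with bounded absolute row sums, and the coordinates of $Z(0)$ have bounded eighth moments.

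**Proposition 3 (the curse of dimensionality).** *Let $n\ge2$, $q\ge2\log_2n+3$ and $c=1$.*

*(a) Suppose that $b$ and $\mu$ are unknown, and that only $T\wedge1$ and the sensor path up to that time are observed. For every estimator $\widetilde I_1$ there is a type satisfying (A1)–(A4), common to all systems, for which*

$$
\mathbb P\big\{|\widetilde I_1-I_1|\ge C^{-1}(\log n)^{-11}\big\}\ge\tfrac13,
$$

*where $C$ is an absolute constant.*

*(b) The same bound holds over common hazards satisfying (A1) if the covariates are static, that is, $Z(t)\equiv Z(0)\sim N(0,\mathrm{Id})$.*

In part (a), the drift is chosen to cancel the acceleration caused by survival. After the failure, selection by survival stops while the drift continues to act. A few further readings can therefore separate the two effects.

Let $A_m^j=\Delta_m^j-\Delta_{m-1}^j$, and define

$$
D_j^{\rm ext}=h^{-3}\sum_{m\in\mathcal M}(A_{m-2}^j-A_{m+3}^j)\,\Delta_m^j\,\big(\mathbf 1\{K=m+1\}-\mathbf 1\{K=m-1\}\big). \tag{6}
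$$

This statistic uses at most ten readings of sensor $j$, none later than $T+5h$. No drift is estimated, and the whole algorithm takes $\mathcal O(nq)$ arithmetic operations.

**Proposition 4 (unknown gradient drift).** *Assume (A1)–(A3). The drift may be unknown and different for each system. Algorithm 1 with (6) and (4) satisfies all conclusions of Proposition 1.*

Zero drift satisfies (A3), so Proposition 2 applies to this design as well.

A drift that is not a gradient exerts a rotational force, which biases (6). This force can also be measured near the failure. Put

$$
\begin{aligned}
Q_m^{jk}={}&(\Delta_{m-3}^k\Delta_{m-2}^j-\Delta_{m-3}^j\Delta_{m-2}^k)\Big[\Delta_{m-1}^k\Delta_m^j\mathbf 1\{K=m+1\}\\
&-(\Delta_{m-1}^k\Delta_{m+1}^j+\Delta_{m-1}^j\Delta_{m+1}^k)\mathbf 1\{K=m\}
+\Delta_m^j\Delta_{m+1}^k\mathbf 1\{K=m-1\}\Big],
\end{aligned}
$$

$$
D_j^{\rm gen}=D_j^{\rm ext}-h^{-4}\sum_{m\in\mathcal M}\sum_{k=1}^qQ_m^{jk}. \tag{7}
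$$

**Proposition 5 (arbitrary smooth drift).** *Assume (A4). The drift may be unknown and different for each system. Take $G$ as in (4) and $h=(G/n)^{1/6}$. With probability at least $1-\alpha$, Algorithm 1 with (7) satisfies*

$$
\max_{j\le q}|\widehat I_j-I_j|\le C_B\,q^{C_0}(G/n)^{1/12},
$$

*where $C_B$ depends only on $B$ and $C_0$ is an absolute constant.*

We do not claim that this last rate is optimal under (A4).

## 4 Examples

### 4.1 A Hidden Interaction

Let $b=0$ and $c=1$, with a common initial law, and let $J$ be an unknown set of $s$ sensors. System $i$ has hazard

$$
f_i(z)=1+\tfrac12\sin\Big(\vartheta_i+\sum_{k\in J}z_k\Big),
$$

where the phases $\vartheta_i$ are independent, unobserved and uniform on $[0,2\pi]$.

If the covariates are static, the law of the data does not depend on $J$, and no sample size reveals it. If they diffuse, (A1) holds with $L=s^2$. Moreover, $I_j^2\ge e^{-3/2}/8$ for $j\in J$, and $I_j=0$ otherwise. Proposition 4 then recovers $J$ with probability at least $1-\alpha$ from $\mathcal O(s^{16}\log(q/\alpha))$ systems, without a search over subsets.

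### 4.2 The Motivating Example Revisited

Operating measurements of a well, such as torque and load, lose their meaning when the well stops. If only first failures are used, Proposition 3 shows that smoothness alone cannot guarantee a dimension-free polynomial rate for such channels. Proposition 1 shows that a known diffusion model for them is enough.

Environmental measurements, such as temperature and humidity, continue after a failure. To the extent that they follow the diffusion model, Propositions 4 and 5 apply without knowledge of the drift. Truncating these records at the failure time can therefore discard information that is essential for selection.

## 5 Conclusions

For diffusion sensors under the stated regularity conditions, one failure per system suffices to select covariates at a rate whose exponent does not depend on the dimension. This holds under arbitrary heterogeneity and interactions. It is enough either to know the drift or to read the sensors briefly after the failure. With neither, the worst-case error decays at best logarithmically in high dimensions.

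The optimal exponent $1/12$ is small, the tuning requires a bound on $L$, and no numerical study has been carried out. The results are therefore statements about what the data can reveal, and their practical reach remains to be assessed. Measurement error, state-dependent noise, sensor-dependent censoring and the shortest sufficient post-failure recording time remain open.

## Appendix: Proofs of Lemma 1 and Propositions 1–5

In the upper bounds, $C$ denotes a constant depending only on $B$. We fix $j$ and omit it as a superscript. Expectations are conditional on the type unless stated otherwise. Let $\mathcal F_t$ be generated by $Z(0)$ and by $W$ up to time $t$. We write $\phi(t)$ for $\phi(t,Z(t))$, and put $g=\partial_jf$ and $u=u_j$.

### Proof of Lemma 1

Write $\kappa=\kappa_m$ and $Z^\theta=Z-\theta\kappa e_j$, where $e_j$ is the $j$th unit vector. Then $Z^\theta(0)=Z(0)$, and $Z^\theta=Z$ on $[t,1]$. Also,

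$$
dZ^\theta=b(Z^\theta)\,ds+dW+a^\theta ds,\qquad a^\theta=-\theta\kappa'e_j+b(Z)-b(Z^\theta).
$$

By (A2), $a^\theta/\theta$ is uniformly bounded. It converges to $-\kappa'e_j+\kappa\,\partial_jb(Z)$ as $\theta\to0$.

Let $\mathcal E^\theta=\exp(-\int a^\theta\cdot dW-\frac12\int|a^\theta|^2ds)$. By Girsanov's theorem and uniqueness for Lipschitz drift, the law of $Z^\theta$ under the density $\mathcal E^\theta$ is the original law of $Z$. The perturbation leaves $R$ unchanged, so

$$
\mathbb E\Big[R\,\mathcal E^\theta\exp\Big\{-\int_0^tf(s,Z^\theta(s))\,ds\Big\}\Big]=\mathbb E\{RS(t)\}.
$$

As $\theta\to0$, $(\mathcal E^\theta-1)/\theta\to-\xi_m$ in $L^2$. The difference quotient of the last exponential is bounded and converges to $S(t)\int\kappa g\,ds$. Differentiating at $\theta=0$ proves the lemma. ∎

### Proof of Propositions 1 and 4

Let $D$ denote (3) or (6), respectively. Note that $h\le1$.

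*Step 1: increments.* Let $t\le s\le\min(t+7h,1)$. By (A2), each $Z_k(s)-Z_k(t)$ has $L^8$ norm at most $C\sqrt h$, and differs from $W_k(s)-W_k(t)$ by at most $Ch$ in $L^8$. Taylor's formula and the inequalities of Minkowski and Hölder give

$$
\begin{aligned}
\|\phi(s)-\phi(t)-\nabla\phi(t)\cdot\{W(s)-W(t)\}\|_4&\le C[\phi]h,\\
\|\phi(s)-\phi(t)\|_4+\|\partial_j\phi(s)-\partial_j\phi(t)\|_4&\le C[\phi]\sqrt h.
\end{aligned}\tag{8}
$$

*Step 2: the slope at the failure.* Fix $m\in\mathcal M$ and put $t=t_m=(m-1)h$. Let $X=\delta_m$ for (3) and $X=\Delta_m$ for (6). Define

$$
p(s)=\frac{f(s)S(s)}{S(t)},\qquad R=h^{-2}X\int_0^h\{p(t+2h+v)-p(t+v)\}\,dv.
$$

The variable $R$ is a function of the path on $[t,t+3h]$, and

$$
\mathbb E\big[h^{-2}X(\mathbf 1\{K=m+1\}-\mathbf 1\{K=m-1\})\mid Z\big]=S(t)R. \tag{9}
$$

Its leading part is

$$
R_0=h^{-2}\delta_m\int_0^h\nabla f(t)\cdot\{W(t+2h+v)-W(t+v)\}\,dv.
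$$

Indeed, $|p(s)-f(s)|\le3B^2h$ on $[t,t+3h]$ and $\|X-\delta_m\|_4\le Bh$. Together with (8), this gives

$$
\|R_0\|_2\le CL,\qquad\|R-R_0\|_2\le CL\sqrt h. \tag{10}
$$

Each interval $[t+v,t+2h+v]$ contains bin $m$, so $\mathbb E(R_0\mid\mathcal F_t)=g(t)$. Hence

$$
\mathbb E(R\mid\mathcal F_t)=g(t)+e,\qquad\|e\|_2\le CL\sqrt h. \tag{11}
$$

*Step 3: known drift.* Write $\mathbb ED=h\sum_m\gamma_m$, where $h\gamma_m$ is the contribution of the $m$th term. Put $\eta(t)=\|S(t)^{1/2}g(t)\|_2$.

The variable $\xi_{m-2}\delta_m\mathbf 1\{K=m-1\}$ has mean zero, because $\xi_{m-2}$ and $\mathbb P(K=m-1\mid Z)$ are $\mathcal F_{mh}$-measurable. Thus (9) and Lemma 1 give

$$
\gamma_m=h^{-2}\mathbb E\{S(t)R\xi_{m-2}\}=\mathbb E\{S(t)R\,\bar g\},\qquad\bar g=h^{-2}\int\kappa_{m-2}\,g\,ds.
$$

The variable $\bar g$ is $\mathcal F_t$-measurable, and $\|\bar g-g(t)\|_2\le CL\sqrt h$ by (8). Condition on $\mathcal F_t$, and apply (11) and the Cauchy–Schwarz inequality. Since $S\le1$,

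$$
|\gamma_m-\eta(t_m)^2|\le C\{\rho\,\eta(t_m)+\rho^2\}. \tag{12}
$$

*Step 4: unknown gradient drift.* We show that (12) also holds for (6). Integration by parts and Itô's formula give

$$
A_m=-\int\kappa_m'\,dZ_j=-\int\kappa_m'\,dW_j+\int\kappa_m\nabla b_j\cdot dW+\int\kappa_mu\,ds.
$$

By (A3), $\nabla b_j=\partial_jb$, so $A_m=\xi_m+\int\kappa_mu\,ds$. All tents have the same area. Therefore

$$
A_{m-2}-A_{m+3}=\xi_{m-2}-\xi_{m+3}+h^2(U^--U^+),
$$

where

$$
U^-=h^{-2}\int\kappa_{m-2}(s)\{u(s)-u(t)\}\,ds,\qquad U^+=h^{-2}\int\kappa_{m+3}(s)\{u(s)-u(t)\}\,ds.
$$

The variable $\xi_{m+3}$ has mean zero given $\mathcal F_{t+3h}$. By (9) and Lemma 1,

$$
\gamma_m=\mathbb E\{S(t)R(\bar g+U^-)\}-\mathbb E\{S(t)RU^+\}.
$$

The first term is handled as in Step 3, because $U^-$ is $\mathcal F_t$-measurable and $\|U^-\|_2\le C\sqrt h$.

For the second term, put

$$
U_0=h^{-2}\int\kappa_{m+3}(s)\,\nabla u(t)\cdot\{W(s)-W(t)\}\,ds.
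$$

By (8), $\|U^+\|_2\le C\sqrt h$ and $\|U^+-U_0\|_2\le Ch$. Given $\mathcal F_t$, the product $R_0U_0$ is odd in the Brownian increments after $t$, so it has mean zero. By (10),

$$
|\mathbb E\{S(t)RU^+\}|\le\|R-R_0\|_2\|U^+\|_2+\|R_0\|_2\|U^+-U_0\|_2\le CLh\le C\rho^2.
$$

This proves (12) for (6).

*Step 5: summation.* We have $\eta\le L$. By (8) and $f\le B$, $|\eta(s)-\eta(t)|\le C\rho$ whenever $|s-t|\le h$. The intervals $[t_m,t_m+h)$, $m\in\mathcal M$, are disjoint and cover $[0,c]$ up to a set of length at most $7h$. Summing (12) gives

$$
\Big|\mathbb ED-\int_0^c\eta^2\,dt\Big|\le C\Big(\rho\int_0^c\eta\,dt+\rho^2\Big).
$$

From now on, expectations also average over the type. Since $I_j^2=\mathbb E\int_0^c\eta^2dt$ and $c\le1$,

$$
|\mathbb ED-I_j^2|\le C(\rho I_j+\rho^2). \tag{13}
$$

*Step 6: concentration.* At most two terms of $D$ are nonzero. Each of $\xi_m$, $A_m$, $\delta_m$ and $\Delta_m$ has $L^4$ norm at most $C\sqrt h$, and $\mathbb P(K=k\mid Z)\le Bh$. Hence

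$$
\mathbb ED^2\le Ch^{-6}\cdot h^{-1}\cdot h^2\cdot h=Ch^{-4}.
$$

By Chebyshev's inequality, each group average lies within $Ch^{-2}(G/n)^{1/2}=C\rho^2$ of $\mathbb ED$ with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-G/8}\ge1-\alpha/q$.

A union bound and (13) give $|\widehat I_j^2-I_j^2|\le C(\rho I_j+\rho^2)$ for all $j$, with probability at least $1-\alpha$. If $I_j\le\rho$, then $\widehat I_j\le C\rho$. If $I_j>\rho$, divide by $\widehat I_j+I_j$. Both cases give (5). ∎

### Proof of Proposition 2

We use a prior of randomly signed bumps, as in Ingster and Suslina (2003). Constants in this proof are absolute.

*Step 1: the alternatives.* Form $M=\lfloor q/28\rfloor\ge4$ disjoint blocks of $d=28$ sensors. Fix one block, and let $Z$ denote its readings.

Let $\ell$ be the largest reciprocal of an integer such that $\ell^{12}\le\log q/(nL^4)$. The assumptions imply

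$$
n\ell^{24}\le1,\qquad L\ell^2\le1,\qquad L\ell\ge\tfrac12(L^8\log q/n)^{1/12}.
$$

Choose a nonzero smooth function $\omega$ with values in $[0,1]$ and support in $(0,1)^d$. Put $\omega_k(z)=\omega(z/\ell-k)$ for $k\in\{0,\dots,\ell^{-1}-1\}^d$. For independent uniform signs $\epsilon_k$, define

$$
\zeta_\epsilon=\sum_k\epsilon_k\omega_k,\qquad f_\epsilon=1+a\zeta_\epsilon,\qquad a=a_0L\ell^2.
$$

For a small constant $a_0\le1/2$, every $f_\epsilon$ satisfies (A1).

On the unit cube, the density of $Z(t)$ lies between two positive constants for all $t\le1$. Also $S\ge e^{-2}$. Every sensor in the block therefore has $I_j\ge a/(C\ell)$, and every other sensor has $I_j=0$.

*Step 2: one system.* Let $P_0$ be the law with unit hazard, under which $T$ is independent of the sensors. The likelihood ratio of one system is

$$
\Lambda_\epsilon=\{1+a\zeta_\epsilon(Z(T))\}^{\mathbf 1\{T\le1\}}\exp\Big(-a\sum_k\epsilon_k\tau_k\Big),\qquad\tau_k=\int_0^{T\wedge1}\omega_k(Z(s))\,ds.
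$$

Its average over the signs is

$$
\bar\Lambda=\prod_k\cosh(a\tau_k)\,\Big\{1-a\mathbf 1\{T\le1\}\sum_k\omega_k(Z(T))\tanh(a\tau_k)\Big\}.
$$

Let $O(t)=\int_0^1\mathbf 1\{|Z(s)-Z(t)|_\infty\le\ell\}\,ds$. The bumps have disjoint supports, so

$$
\sum_k\omega_k(Z(t))\tau_k\le O(t),\qquad\sum_k\tau_k^2\le\int_0^1O(t)\,dt\le1.
$$

Using $\cosh x\le e^{x^2/2}$ and $\tanh x\le x$ for $x\ge0$, we obtain

$$
|\bar\Lambda-1|\le2a^2\Big\{\int_0^1O(t)\,dt+O(T\wedge1)\Big\}.
$$

For fixed $t$, the increments of $Z$ forward and backward from $t$ are Brownian motions. In dimension at least three, the expected total time that Brownian motion spends in $[-1,1]^d$ is bounded over starting points. By the Markov property, this time also has a finite second moment. Scaling gives $\mathbb EO(t)^2\le C\ell^4$. Consequently,

$$
\mathbb E_0\bar\Lambda^2-1=\mathbb E_0(\bar\Lambda-1)^2\le Ca^4\ell^4. \tag{14}
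$$

*Step 3: a common hazard.* For two sign vectors, put

$$
E(t)=\exp\Big\{-t-a\int_0^t(\zeta_\epsilon+\zeta_{\epsilon'})(Z(s))\,ds\Big\}\le1.
$$

Along the path, $f_\epsilon f_{\epsilon'}E=-E'+a^2\zeta_\epsilon\zeta_{\epsilon'}E$. Integrating out $T$ gives

$$
\mathbb E_0(\Lambda_\epsilon\Lambda_{\epsilon'})=1+a^2H(\epsilon,\epsilon'),\qquad H=\mathbb E_0\int_0^1(\zeta_\epsilon\zeta_{\epsilon'})(Z(t))\,E(t)\,dt.
$$

For independent $\epsilon$ and $\epsilon'$, (14) shows that $a^2\,\mathbb EH\le Ca^4\ell^4$. Changing one sign changes $H$ by at most three times the expected time spent in the corresponding cube, which is at most $C\ell^d$.

A function of independent variables with bounded differences $d_k$ satisfies $\log\mathbb Ee^{\lambda(H-\mathbb EH)}\le\lambda^2\sum_kd_k^2/8$ (McDiarmid, 1989). Here there are $2\ell^{-d}$ signs.

Let $\bar P$ be the law of $n$ systems that share the same random hazard. By Jensen's inequality and the preceding bound with $\lambda=na^2$,

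$$
\begin{aligned}
\mathrm{KL}(\bar P\,\|\,P_0^n)&\le\log\mathbb E(1+a^2H)^n\le\log\mathbb Ee^{na^2H}\\
&\le C(na^4\ell^4+n^2a^4\ell^{28})\le Ca_0^4\log q .
\end{aligned}
$$

*Step 4: identifying the block.* The last bound holds for each block, with the same reference law. By Fano's inequality, any rule for identifying the block has average error probability at least

$$
1-\frac{Ca_0^4\log q+\log2}{\log M}.
$$

This is at least $1/3$ for small $a_0$. An estimator whose uniform error is less than half the lower bound on $I_j$ in Step 1 identifies the block through its largest coordinate. Since $a/\ell=a_0L\ell$, the proposition follows. ∎

### Proof of Proposition 3

Let $s=\lceil2\log_2n\rceil+1$, so that $s+1\le q$. Fix a smooth function $w:\mathbb R\to[0,1]$ that vanishes near zero and equals one outside $(-1,1)$. Define

$$
o(z)=(\operatorname{sgn}z_2,\dots,\operatorname{sgn}z_{s+1}),\qquad\chi(z)=\prod_{k=2}^{s+1}w(sz_k),\qquad a=a_0s^{-11}.
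$$

Under $N(0,\sigma^2\mathrm{Id})$ with $\sigma\ge1$, the orthant $o$ is uniform. Under the same law, the set $\mathcal U=\{\min_{2\le k\le s+1}|z_k|>1/s\}$ has probability at least $1/5$, by a union bound. Among $n$ independent uniform orthants, a repetition has probability at most $n^22^{-s-1}\le1/4$.

*(a)* The null type has $f=1$, $b=0$ and $\mu=\mu_0:=N(0,\mathrm{Id})$, so $I_1=0$.

For the alternatives, assign an independent uniform sign $\epsilon(o)$ to each orthant. We use a Doob transform (see Pinsky, 1995):

$$
\psi(z)=1+a\,\epsilon(o(z))\chi(z)\sin z_1,\qquad b=\nabla\log\psi,\qquad f=1-\frac{\nabla^2\psi}{2\psi},\qquad d\mu=\psi\,d\mu_0.
$$

The function $\psi$ is smooth, and $\mu$ is a probability measure because the sine is odd.

For $r\le8$, the partial derivatives of order $r$ of $b_j$ are at most $Cas^{r+1}$, and those of $f-1$ are at most $Cas^{r+3}$. Also,

$$
u_j=\partial_j\{\nabla^2\psi/(2\psi)\}=-\partial_jf.
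$$

Only $s+1$ coordinates are involved, so $[f]\le Cas^7$ and $[u_j]\le Cas^8$. Thus (A1)–(A4) hold for a small absolute constant $a_0$.

By Girsanov's theorem and Itô's formula, the sensor path on $[0,t]$ has density

$$
\psi(Z(t))\exp\Big\{-\int_0^t\frac{\nabla^2\psi}{2\psi}(Z(v))\,dv\Big\}
$$

relative to its null law. Multiplication by $S(t)$ cancels the integral and leaves $e^{-t}\psi(Z(t))$. The likelihood ratio of one stopped record is therefore

$$
(\psi-\tfrac12\nabla^2\psi)(Z(T))\quad\text{if }T\le1,\qquad\psi(Z(1))\quad\text{if }T>1.
$$

In either case it equals $1+\epsilon(o)Y$, where $o$ is the orthant of the last reading and $Y$ does not depend on the signs. When the $n$ final orthants are distinct, the product of these ratios averages to exactly one. Under the null type, these orthants are independent and uniform. Hence the mixture is within total variation distance $1/4$ of the null law.

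On $\mathcal U$ we have $f=\frac32-1/(2\psi)$, so $|\partial_1f|=a|\cos z_1|/(2\psi^2)$. Every alternative therefore satisfies

$$
I_1^2=\int_0^1e^{-t}\,\mathbb E_0\big[\{\psi\,(\partial_1f)^2\}(Z(t))\big]\,dt\ge a^2/C.
$$

An estimator with error less than half this separation in $I_1$ gives a correct test of the null law against the mixture. The two error probabilities of any test sum to at least $3/4$, so one of them exceeds $1/3$. Since $s\le C\log n$, part (a) follows.

*(b)* Assign an independent uniform phase $\vartheta(o)$ to each orthant. Compare the hazards

$$
f^{(\beta)}(z)=1+a\chi(z)\sin\{\vartheta(o(z))+\beta z_1\},\qquad\beta=0,1.
$$

Both satisfy (A1). For $\beta=0$ we have $I_1=0$. For $\beta=1$, restricting (1) to $\mathcal U$ gives $I_1\ge a/C$ for all phases.

Given covariates in distinct orthants, the $n$ hazard values have the same joint law in both cases. The two mixtures are therefore within total variation distance $1/4$, and the conclusion follows as in (a). ∎

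### Proof of Proposition 5

In this proof, $C_q$ denotes a constant depending on $B$ times a fixed power of $q$. The moment calculation in Step 6 of the proof of Propositions 1 and 4, now with eighth moments of the increments, gives $\mathbb E(D^{\rm gen})^2\le Cq^2h^{-4}$. It suffices to prove that, for each type,

$$
\Big|\mathbb ED^{\rm gen}-\int_0^c\mathbb E\{S(t)g(t)^2\}\,dt\Big|\le C_qh. \tag{15}
$$

Indeed, the median-of-means argument then gives $|\widehat I_j^2-I_j^2|\le C_qh$ for all $j$, and hence $|\widehat I_j-I_j|\le C_q\sqrt h$. If $h>1/q$, the second-moment bound already implies (15). We therefore assume $h\le1/q$.

*Step 1: evolution operators.* Let $P_{r,t}$ denote either the free evolution, with generator $\mathcal G_s=\mathcal L$, or the killed evolution, with generator $\mathcal G_s=\mathcal L-f(s,\cdot)$. The killed evolution applies before the failure and the free evolution after it. Let $\|\phi\|_{C^k}$ be the largest supremum of a spatial derivative of $\phi$ of order at most $k$. For $t-r\le7h$,

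$$
\|P_{r,t}\phi\|_{C^k}\le C_q\|\phi\|_{C^k}\quad(k\le6),\qquad
\|P_{r,t}\phi-\phi\|_{C^k}\le C_qh\|\phi\|_{C^{k+2}}\quad(k\le4). \tag{16}
$$

For the first bound, differentiate the Feynman–Kac representation in the starting point. The noise is additive, so the derivatives of the flow solve ordinary differential equations along each path. By Gronwall's inequality, the first derivative has norm at most $e^{7Bqh}\le e^{7B}$, and inductively the derivatives up to order six are at most $C_q$. The second bound follows from the first and $P_{r,t}\phi-\phi=\int_r^tP_{r,s}\mathcal G_s\phi\,ds$.

*Step 2: increments as commutators.* Regard functions as multiplication operators, and write $[X,Y]=XY-YX$. The forward and backward equations give

$$
\frac d{ds}P_{r,s}XP_{s,t}=P_{r,s}[\mathcal G_s,X]P_{s,t}.
$$

We apply this with $X=z_k$, for which $[\mathcal G_s,z_k]=v_k:=\partial_k+b_k$, and then with $X=v_j$. Over the interval $[r,t]$ that it occupies, each factor of (7) acts as follows:

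- $h^{-1}\Delta_m^k$ acts as the average of $P_{r,s}v_kP_{s,t}$ over $s$ in its bin;
- $h^{-2}A_m^j$ acts as the average of $P_{r,s}[\mathcal G_s,v_j]P_{s,t}$ with weight $h^{-2}\kappa_m(s)$;
- $h^{-1}\mathbf 1\{K=m\}$ acts as the average of $P^{\rm killed}_{r,s}f(s,\cdot)P^{\rm free}_{s,t}$ over $s$ in its bin.

In every term of (7), these factors occupy disjoint intervals. By the Markov property, their operators multiply from left to right in time order.

Fix $m\in\mathcal M$ and let $t_0=(m-3)h$. Each resulting product contains at most five local operators, of total differential order at most four. It is applied to the constant function $\mathbb 1$ and integrated against the measure $\nu(\phi)=\mathbb E\{S(t_0)\phi(Z(t_0))\}$, which has mass at most one.

Replace the evolution operators by the identity, one at a time, and freeze the time argument of $f$ at $t_0$. Each replacement uses at most $4+2=6$ derivatives. By (16) and (A4), the total error is at most $C_qh$.

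*Step 3: the algebra.* Put $\Omega_k=\partial_kb_j-\partial_jb_k$. Direct calculation gives

$$
[v_j,f]=g,\qquad[v_k,v_j]=\Omega_k,\qquad[\mathcal L,v_j]=u+\Omega\cdot\nabla,\qquad[\mathcal L-f,v_j]=[\mathcal L,v_j]+g.
$$

Up to an error $C_qh$, the mean contribution of the $m$th term of (6), divided by $h$, is therefore

$$
\nu\Big(\big\{[\mathcal L-f,v_j]\,[v_j,f]-[v_j,f]\,[\mathcal L,v_j]\big\}\mathbb 1\Big)=\nu(g^2+\Omega\cdot\nabla g).
$$

Up to the same error, $h^{-5}\,\mathbb EQ_m^{jk}$ is

$$
\nu\Big([v_k,v_j]\,\big(v_kv_jf-v_kfv_j-v_jfv_k+fv_jv_k\big)\mathbb 1\Big)=\nu\Big([v_k,v_j]\,\big[v_k,[v_j,f]\big]\mathbb 1\Big)=\nu(\Omega_k\,\partial_kg).
$$

The correction in (7) thus cancels $\Omega\cdot\nabla g$. The $m$th term contributes $h\,\mathbb E\{S(t_0)g(t_0)^2\}$, with an error of at most $C_qh^2$.

Finally, $t\mapsto\mathbb E\{S(t)g(t)^2\}$ is bounded by $B^2$ and is $C_q$-Lipschitz by Itô's formula. Summing over $m$ gives (15). ∎
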